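# DENSITY FLOORS AND THE LIPSCHITZ CONSTANT OF OPTIMAL TRANSPORT: SHARP EXPONENTS FOR A UNIFORM SOURCE ON THE CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phung and Tran [10] approximate optimal transport by neural differential equations after raising the densities to a floor $\varepsilon>0$. Their error estimate involves the Lipschitz constant of the optimal flow. We study how fast this constant can grow as the floor is lowered. Consider the optimal maps from the uniform measure on the cube of $\mathbb R^d$, $d\ge2$, to densities $g\ge\varepsilon$ with a fixed, sufficiently large bound on their Lipschitz norm. We prove that the worst Lipschitz constant of these maps is $\varepsilon^{-\operatorname{lg}(d+1)+o(1)}$, where $\operatorname{lg}$ is the piecewise affine interpolation of $\log_2$ between the powers of two. In the same setting we find the exponents for Hölder densities, jointly in the floor and the Hölder norm. The examples exist in every bounded domain, and the Lipschitz examples carry over to unbalanced transport with quadratic cost and Pearson penalties.

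**Contents.** 1. Introduction. 2. Settings and main results. 3. Proofs of the main results. Appendix A. Proofs of the lemmas.

## 1. Introduction

Given two densities $f,g$ of equal mass on a bounded convex domain $\Omega\subset\mathbb R^d$, let $T$ be the optimal map from $f$ to $g$ for the quadratic cost. It is the gradient of a convex function [1]. The dynamic optimal transport moves mass along $\mathbb T_t=(1-t)\mathrm{Id}+tT$, $0\le t\le1$, with velocity $\xi_t=(T-\mathrm{Id})\circ\mathbb T_t^{-1}$. Suppose that $T$ is a diffeomorphism. Each eigenvalue $\lambda$ of $DT$ gives an eigenvalue $(\lambda-1)/(1-t+t\lambda)$ of $D\xi_t$, so

$$\mathfrak L:=\sup_t\|D\xi_t\|_\infty=\max\{\|DT\|_\infty,\|DT^{-1}\|_\infty\}-1. \tag{1}$$

Motivated by a question of Ruiz-Balet and Zuazua [12], Phung and Tran [10] approximate such velocities by neural networks. For the quadratic cost, their starting point is the unbalanced problem

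$$\min_{\gamma\ge0}\ \int|x-y|^2d\gamma+\tau\int_\Omega\Big(\frac{\gamma_x}{f}-1\Big)^2f\,dx+\tau\int_\Omega\Big(\frac{\gamma_y}{g}-1\Big)^2g\,dy, \tag{2}$$

where $\gamma_x,\gamma_y$ are the marginal densities of the measure $\gamma$. They replace the data by $\max\{f,\varepsilon\}$ and $\max\{g,\varepsilon\}$, regularize the plan and bound it from below. They then apply Caffarelli's theorem [4] to the optimal map between the marginals. The resulting constant (1) enters their Gronwall estimate, but its dependence on the floor is not quantified. This suggests two problems. We write $[g]_\alpha$ for the Hölder seminorm, $0<\alpha\le1$.

**Problem (A):** *If $f\equiv1$, $g\ge\varepsilon$ and $[g]_\alpha\le K$, how large can $\mathfrak L$ be?*

**Problem (B):** *Does the same growth occur for the minimizer of (2) with Lipschitz data?*

In dimension one, $T'=1/g(T)\le1/\varepsilon$ in Problem (A). In higher dimensions the potential $\psi$ of $T^{-1}$ solves $\det D^2\psi=g$, and one has to bound the smallest eigenvalue of $D^2\psi$ from below.

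Caffarelli [2] proved the interior $C^{2,\alpha}$ estimate for this equation, and Wang [14] gave counterexamples to regularity for discontinuous or vanishing $g$. The closest earlier work is that of Figalli, Jhaveri and Mooney [8]. For $g$ between two fixed positive constants, they prove that the $C^{2,\alpha}$ norm of a strictly convex solution grows at most polynomially with the Hölder norm of $g$. They also show by planar examples that the dependence is nonlinear. Related bounds are in [6]. For degenerate equations, Guan, Trudinger and Wang [9] bound $D^2\psi$ from above when $g^{1/(d-1)}\in C^{1,1}$. To our knowledge, the optimal power of the floor has not been determined in any dimension $d\ge2$.

To state the answer, set

$$\operatorname{lg}(s):=j-1+2^{-j}s\quad\text{for }2^j\le s\le2^{j+1},\ j=0,1,\dots,\qquad m:=\lfloor\log_2d\rfloor .$$

For the uniform source on the unit cube, $d\ge2$, $K\ge1$ and every $\kappa>0$, we prove

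$$\mathfrak L\le C_\kappa\,\varepsilon^{-2^{-m}}\Big(\frac K\varepsilon\Big)^{\operatorname{lg}(d)/\alpha+\kappa}. \tag{3}$$

We also construct examples showing that both exponents in (3) are optimal. For Lipschitz densities and fixed large $K$, the power of $1/\varepsilon$ is $\operatorname{lg}(d+1)$:

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 15 |
|---|---|---|---|---|---|---|---|
| exponent | $3/2$ | $2$ | $9/4$ | $5/2$ | $11/4$ | $3$ | $4$ |

The argument has three parts.

- First, we describe $\psi$ at each scale by the widths of its sections (Subsection 2.1). The logarithms of these widths obey a finite-dimensional control problem, whose value we compute (Subsection 2.2). The optimal strategy halves the number of long directions in each unit of time, which explains the binary logarithm.
- Second, we connect this control problem with the equation (Subsection 2.3). To realize the optimal strategy, we glue increasingly eccentric quadratics, in the spirit of [8, 14]. To show that no solution does better, we extend Pogorelov's directional estimate [11, 13] to partial determinants. The measure $g\,dy$ is not uniformly doubling, and we compensate by letting the base point of the sections move.
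- Finally, we deduce (3) and its optimality, and we answer Problem (B) affirmatively (Subsection 2.4).

## 2. Settings and main results

Throughout, $d\ge2$ and $0<\alpha\le1$. Positive constants $c,C$ depend only on $d$ and $\alpha$, and subscripts indicate further dependence. We write $|S|$ for the volume of $S$ in its own dimension.

### 2.1. Sections

We call $\psi\in C^2(\mathbb R^d)$ *admissible* if it grows superlinearly and $D^2\psi>0$. For $h>0$, define the symmetric convex body

$$S_h(y):=\{\zeta:\psi(y+\zeta)+\psi(y-\zeta)-2\psi(y)\le h\}.$$

By convexity, $S_h(y)\subset S_{Rh}(y)\subset RS_h(y)$ for $R\ge1$. Let $b_i(y,h)$ be the largest radius of an $i$-dimensional ball centered at $0$ and contained in $S_h(y)$. Put

$$G(y,h):=h^d\prod_{i=1}^db_i(y,h)^{-2}.$$

The John ellipsoid $\mathcal E$ of $S_h(y)$ satisfies $\mathcal E\subset S_h(y)\subset\sqrt d\,\mathcal E$. Hence $b_1\ge\dots\ge b_d$ are comparable to its semi-axes. By interlacing of eigenvalues, every subspace $E$ of dimension $d-k+1$ satisfies

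$$|S_h(y)\cap E|\ge c\prod_{i\ge k}b_i(y,h). \tag{4}$$

The reverse inequality holds, with $C$ in place of $c$, when $E$ is spanned by the shortest axes of $\mathcal E$.

We also use Caffarelli's centered sections [3]. For each $y$ and $h$ there is an affine function $l$ with $l(y)=\psi(y)$ such that

$$Z_h(y):=\{U<h\},\qquad U:=\psi-l,$$

is bounded and has barycenter $y$.

**Lemma 1.** *Let $\psi$ be admissible. Then:*

*(i) $U\ge-dh$ and $d^{-1}S_h(y)\subset Z_h(y)-y\subset2dS_h(y)$;*

*(ii) if $y'\in Z_h(y)$ and $h'\ge h$, then $S_{h'}(y')\subset3(d+1)S_{h'}(y)$;*

*(iii) if $\det D^2\psi\ge\varepsilon$, then $G(y,h)\ge c\varepsilon$.*

Section A.1 contains the proof.

### 2.2. A finite-dimensional control problem

For a large number $L$, we shall write heights as $h=L^{-t}$, widths as $b_i=L^{-x_i}$ and the floor as $L^{-\beta}$. Then $z_i=2x_i-t$ is the logarithm of $h/b_i^2$, which plays the role of an eigenvalue of the Hessian at that scale. The next lemma gives the trajectory followed by our examples.

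**Lemma 2.** *Let $0\le\beta<d$ and $t_*=\operatorname{lg}(d+\beta)$. There are continuous functions $x_1,\dots,x_d$ on $[0,t_*]$ such that*

$$x_i(0)=0,\qquad x_1\equiv0,\qquad\sum_{i=1}^d(2x_i(t)-t)=-\beta\min\{t,1\}. \tag{5}$$

*Moreover, $[0,t_*]$ splits into finitely many intervals on which every $x_i$ is affine and is either*

- free: *$x_i\le1$ and $0\le\dot x_i\le1$; or*
- frozen: *$x_i\ge1$ and $\dot x_i=1/2$.*

*A frozen index stays frozen, and the indices $1$ and $2$ are always free.*

The following lemma is the matching bound. Its hypotheses are the inequalities that we can verify, up to small errors, for an arbitrary solution.

**Lemma 3.** *Let $0\le\beta\le\alpha$, $t_1\ge\dots\ge t_d\ge0$ and $z^1,\dots,z^d\in\mathbb R^d$. Assume that, for all $i,k$,*

$$|z_i^k|\le t_k,\qquad\sum_{j}z_j^k\ge-\beta, \tag{6}$$

*and that, for all $i$ and $2\le k\le d$,*

$$z_i^k\ge z_i^{k-1}-(t_{k-1}-t_k),\qquad\sum_{j\ge k}z_j^k\ge\sum_{j\ge k}z_j^{k-1}, \tag{7}$$

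$$\sum_jz_j^k\le-\beta+\alpha\Big(1-\frac{z_k^k+t_k}2\Big). \tag{8}$$

*Then $-z_1^1\le\operatorname{lg}(d+\beta)=\operatorname{lg}(d)+2^{-m}\beta$.*

These lemmas are proved in Sections A.2 and A.3.

### 2.3. Passing between scales

Let $c_0:=1/(16\sqrt d)$. In the gluing lemma below, it is essential that $c_0$ does not depend on the eccentricity of the new quadratic.

**Lemma 4.** *Let $q_i>0$ and $0<\rho_i\le1$ satisfy $q_i\rho_i\le1$ for all $i$. There is $w\in C_c^\infty((-1,1)^d)$ such that $I+D^2w>0$ everywhere and $I+D^2w=\operatorname{diag}(q_i)$ on $\prod_i[-c_0\rho_i,c_0\rho_i]$.*

For the upper bound, fix an admissible $\psi$ and a subspace $E$ of dimension $e\ge1$. Put $a(y):=|S_1(y)\cap E|$. Let $A(y)$ be the quadratic form on $E$ whose unit ball is the John ellipsoid of $S_1(y)\cap E$, so that $\det A(y)$ is comparable to $a(y)^{-2}$.

**Lemma 5.** *Let $v$ be smooth on an open ball $B$. Assume that $D^2v>0$, that $|v-\psi|\le1/8$, and that $\det D^2v$ is constant in the directions of $E$. For $\Lambda\ge1$, set*

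$$\Theta(y):=\det\big(D^2v(y)|_E+\Lambda^2A(y)\big).$$

*If $y+(5d+3)S_1(y)\subset B$, then at least one of the following holds:*

*(i) $\Theta(y)\le C\Lambda^{2e}a(y)^{-2}$;*

*(ii) some $y'\in Z_1(y)$ satisfies $\Theta(y')\ge c\,\Theta(y)$ and $a(y')\le Ca(y)/\Lambda$.*

Lemmas 4 and 5 are proved in Sections A.4 and A.5.

Lemma 5 applies to the directions in which a section is too thin to detect the variation of $g$. It implies that the product of the quantities $h/b_i^2$ over these directions was already almost as large at a greater height, possibly at another point.

**Proposition 6.** *For $0<\delta<1$ there is $C_\delta\ge1$, and for each $R\ge1$ there is $\eta=\eta(d,\alpha,\delta,R)>0$, with the following property. Let $\psi$ be admissible, with $[\det D^2\psi]_\alpha\le K$. If*

$$Kb_k(y,h)^\alpha\le\eta\,G(y,h), \tag{9}$$

*then there is a point $y'$ such that*

$$b_i(y',Rh)\le C_\delta R\,b_i(y,h)\ \text{ for all }i,\qquad\prod_{i\ge k}b_i(y',Rh)\le C_\delta R^{\frac{d-k+1}2+\delta}\prod_{i\ge k}b_i(y,h). \tag{10}$$

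We prove this in Section 3.1.

### 2.4. Solution of Problems (A) and (B)

**Theorem 7.** *Let $\Omega\subset\mathbb R^d$ be a bounded domain. There is $K_0=K_0(\Omega)$ with the following property. Fix $\sigma\ge0$ and $\kappa>0$. For all sufficiently small $\varepsilon$ there is a smooth function $g$, equal to $1$ outside a compact subset of $\Omega$, such that*

$$\int_\Omega g=|\Omega|,\qquad g\ge\varepsilon,\qquad\|g\|_\infty+[g]_\alpha\le K_0\varepsilon^{-\sigma},$$

*and such that the optimal map $T$ from $\mathbf 1_\Omega$ to $g\mathbf 1_\Omega$ is a smooth diffeomorphism with*

$$\|DT\|_\infty\ge\varepsilon^{-2^{-m}-(1+\sigma)\operatorname{lg}(d)/\alpha+\kappa}.$$

**Theorem 8.** *Let $g$ be a probability density on $[0,1]^d$ with $g\ge\varepsilon>0$ and $[g]_\alpha\le K$, where $K\ge1$. For every $\kappa>0$, the optimal map $T$ from the uniform measure on $[0,1]^d$ to $g$ satisfies*

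$$\|DT\|_\infty\le C_\kappa\,\varepsilon^{-2^{-m}}\Big(\frac K\varepsilon\Big)^{\operatorname{lg}(d)/\alpha+\kappa},\qquad\|DT^{-1}\|_\infty\le C_\kappa\Big(\frac K\varepsilon\Big)^{1/\alpha+\kappa}.$$

Since $\operatorname{lg}(d)\ge1$, this gives (3). In particular, on the cube and for fixed $K\ge K_0$, the largest value of $\mathfrak L$ in Problem (A) is $\varepsilon^{-\operatorname{lg}(d+\alpha)/\alpha+o(1)}$.

**Corollary 9.** *Let $\Omega$ be a bounded convex domain and let $\tau>0$. There is $K_1=K_1(\Omega,\tau)$ such that the following holds for every $\kappa>0$ and all sufficiently small $\varepsilon$. There are smooth $f,g\ge\varepsilon$ on $\overline\Omega$, with Lipschitz norms at most $K_1$, for which (2) has a unique minimizer. This minimizer is induced by a smooth diffeomorphism $T$ with*

$$\|DT\|_\infty\ge\varepsilon^{-\operatorname{lg}(d+1)+\kappa}.$$

The proofs are in Sections 3.2, 3.3 and 3.4.

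**Remark 10.** When $\partial\Omega$ is smooth, the data of Corollary 9 satisfy the hypotheses of [10, Theorem 11], and the floor $\varepsilon$ leaves them unchanged. Any sequence of vector fields converging to $\xi_0=T-\mathrm{Id}$ in $L^2(\Omega)$ has Lipschitz constants with lower limit at least $\|DT\|_\infty-1$. Thus no choice of activation function or network size avoids this growth.

**Remark 11.** These are worst-case results, and the examples depend on $\varepsilon$. The upper bound is proved for a uniform source on the cube. We do not claim it for general domains or when both densities degenerate. We also leave open whether the loss $\kappa$ can be removed.

## 3. Proofs of the main results

### 3.1. Proof of Proposition 6

Put $g=\det D^2\psi$ and $e=d-k+1$. Let $E_0$ be spanned by the $e$ shortest axes of the John ellipsoid of $S_h(y)$. Write the John ellipsoid of $S_{Rh}(y)$ as $JB_1$, with $J$ linear, and set

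$$\tilde\psi(\zeta)=\frac{\psi(y+J\zeta)}{Rh},\qquad E=J^{-1}E_0,\qquad \tilde g(\zeta)=\det D^2\tilde\psi(\zeta)=\frac{(\det J)^2}{(Rh)^d}\,g(y+J\zeta).$$

We denote the sections of $\tilde\psi$ by $\tilde S$ and $\tilde Z$, so that $B_1\subset\tilde S_1(0)\subset \sqrt d\,B_1$. The quantities $a$ and $\Theta$ refer to $\tilde\psi$. Let $\Lambda=R^{\delta/d}$ and $n=\lceil d^2/\delta\rceil$.

By Lemma 1, any chain of points $\zeta_0\in\tilde Z_{1/R}(0)$, $\zeta_{j+1}\in\tilde Z_1(\zeta_j)$ satisfies

$$\tilde S_1(\zeta_j)\subset(3d+3)^{j+1}\tilde S_1(0). \tag{11}$$

Hence there is $M=M(d,\delta)$ such that the open ball $B_M$ contains $\zeta_j+(5d+3)\tilde S_1(\zeta_j)$ for all such chains and all $j\le n$. We take $M>2d^{3/2}$, so that it also contains the closure of $\tilde Z_{1/R}(0)$.

*Step 1: an auxiliary solution.* Let $\pi$ be the orthogonal projection onto $E^\perp$. For $|\zeta|\le M$, the vector $J(\zeta-\pi\zeta)$ lies in $MR\,(S_h(y)\cap E_0)$, so its length is at most $CMR\,b_k(y,h)$. Also $(\det J)^2(Rh)^{-d}\le R^d/G(y,h)$. Therefore (9) gives

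$$|\tilde g-\tilde g\circ\pi|\le CMR^{d+1}\eta\quad\text{on }\overline B_M.$$

Define $\theta$ by $\theta(1+M^2/2)=1/(8R)$, and choose $\eta$ so that the right side above is at most $\theta^d/2$. Mollifying $\tilde g\circ\pi$ gives a smooth positive function $\bar g$, constant in the directions of $E$, with $|\bar g-\tilde g|\le\theta^d$ on $\overline B_M$.

Choose smooth boundary values within $\theta$ of $\tilde\psi$ on $\partial B_M$. By [5], the equation $\det D^2v=\bar g$ has a convex solution $v\in C^\infty(\overline B_M)$ with these boundary values. Since $\det(X+\theta I)\ge\det X+\theta^d$ for $X\ge0$, the comparison principle gives

$$\tilde\psi-\theta+\tfrac\theta2(|\zeta|^2-M^2)\le v.$$

The same inequality holds with $v$ and $\tilde\psi$ exchanged. Thus $|v-\tilde\psi|\le1/(8R)$.

*Step 2: a starting point.* Put $a_*=|\tilde S_{1/R}(0)\cap E|$ and $Z=\tilde Z_{1/R}(0)=\{\tilde\psi-l<1/R\}$. The function $v-l$ is at most $1/(8R)$ at $0$ and at least $7/(8R)$ on $\partial Z$.

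Let $p\in E$ satisfy $|p\cdot\zeta|\le1/(4dR)$ on $\tilde S_{1/R}(0)\cap E$. Then $|p\cdot\zeta|\le1/(2R)$ on $Z\cap E$, so $v-l-p\cdot\zeta$ has an interior minimum on $Z\cap E$. These vectors $p$ fill a set of volume at least $cR^{-e}/a_*$, whereas $|Z\cap E|\le Ca_*$. By the area formula, some $\zeta_0\in Z\cap E$ satisfies

$$\Theta(\zeta_0)\ge\det D^2v(\zeta_0)|_E\ge cR^{-e}a_*^{-2}.$$

*Step 3: iteration.* Starting at $\zeta_0$, apply Lemma 5 at most $n$ times, moving to the new point whenever alternative (i) fails. If (i) holds at some $\zeta_j$ with $j<n$, then

$$a(\zeta_j)^2\le\frac{C\Lambda^{2e}}{\Theta(\zeta_j)}\le C_\delta R^{e+2\delta}a_*^2.$$

Otherwise,

$$a(\zeta_n)\le C_\delta\Lambda^{-n}a(\zeta_0)\le C_\delta R^{-d}a(0)\le C_\delta a_*,$$

since $a(0)\le R^ea_*$. In either case, using (11), we obtain a point $\zeta'$ with

$$\tilde S_1(\zeta')\subset C_\delta\tilde S_1(0),\qquad a(\zeta')\le C_\delta R^{e/2+\delta}a_*.$$

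For $y'=y+J\zeta'$, these relations give

$$S_{Rh}(y')\subset C_\delta RS_h(y),\qquad|S_{Rh}(y')\cap E_0|\le C_\delta R^{e/2+\delta}|S_h(y)\cap E_0|.$$

Now (10) follows from (4) and the choice of $E_0$. ∎

### 3.2. Proof of Theorem 7

After a translation, $Q_0=[-r,r]^d\subset\Omega$ for some $r\le1$. Apply Lemma 2 with $\beta=\alpha/(1+\sigma)$, and let $P$ be the number of intervals. We shall choose $R\ge2$ and then integers $n_0$ and $N$. Put $L=R^N$.

*The construction.* We first perform $n_0$ steps of duration zero at time $0$, with all indices regarded as free. We then divide each of the $P$ intervals into $N$ steps of equal duration. Writing $\Delta$ for the increment over a step, set

$$(q_i,\rho_i)=\begin{cases}(c_0L^{2\Delta x_i-\Delta t},\,L^{-\Delta x_i})&\text{if $i$ is free},\\(1,1)&\text{if $i$ is frozen}.\end{cases} \tag{12}$$

Since $0\le\Delta x_i\le\Delta t$, Lemma 4 applies and gives a function $w$ for this step. The numbers (12) depend on the interval and on $R$, but not on $N$. So only $P+1$ functions $w$ are needed, and the one used in the first $n_0$ steps depends only on $d$.

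Start from $\psi_0=|y|^2/2$. We maintain the following property after $n$ steps, at the time $t$ reached so far. The Hessian $D^2\psi_n$ is positive definite and equals $\operatorname{diag}(\mu_i)$ on $Q_n=\prod_i[-r_i,r_i]$, where

$$r_i=rc_0^nL^{-\min\{x_i,1\}},\qquad c_0^nL^{2x_i-t}\le\mu_i\le L^{2x_i-t}, \tag{13}$$

and the lower bound on $\mu_i$ is an equality for each index that has been free in all steps so far.

Let $h_n=r^2c_0^{3n}L^{-t}$ and $\mathsf M=\operatorname{diag}(\mu_ir_i^2/h_n)$. By (13), $\mathsf M\ge I$, and $\mathsf M_{ii}=1$ if $i$ is free in the next step. Define

$$\psi_{n+1}(y)=\psi_n(y)+h_nw(\zeta),\qquad\zeta=(y_1/r_1,\dots,y_d/r_d).$$

On $Q_n$, the Hessian of $\psi_{n+1}/h_n$ in the variable $\zeta$ is $\mathsf M+D^2w$. Choose $c_w\in(0,1]$ with $I+D^2w\ge c_wI$. Then

$$\mathsf M+D^2w\ge\mathsf M-(1-c_w)I\ge c_w\mathsf M. \tag{14}$$

On the smaller box with half-widths $c_0\rho_ir_i$, the step multiplies $\mu_i$ by $q_i$ for free indices and leaves the other $\mu_i$ unchanged. Thus the property is preserved. Let $\psi$ be the function obtained after the last step, and put $g=\det D^2\psi$.

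*The density.* Let $g_n=\det D^2\psi_n$, and let $G_n=\prod_i\mu_i$ be its value on $Q_n$. Two indices are always free, so (5) and (13) give

$$c_0^{dn}L^{-\beta}\le G_n\le c_0^{2n}L^{-\beta\min\{t,1\}}. \tag{15}$$

On all of $\mathbb R^d$ we have

$$g_{n+1}-g_n=G_n\big[\det(I+\mathsf M^{-1}D^2w(\zeta))-1\big].$$

The bracket has $C^1$ norm at most $C_w$ in $\zeta$, uniformly over $\mathsf M\ge I$. Also $\min_ir_i\ge rc_0^nL^{-\min\{t,1\}}$. Hence

$$\|g_{n+1}-g_n\|_\infty+[g_{n+1}-g_n]_\alpha\le C_wG_n(\min_ir_i)^{-\alpha}\le C_wr^{-1}c_0^nL^{\alpha-\beta}.$$

Given $R$, choose $n_0$ so that $C_wc_0^{n_0}\le1$ for each of the $P$ later functions $w$. Summing over $n$, and using (14) and (15) for the lower bound, we obtain

$$\|g\|_\infty+[g]_\alpha\le K_0L^{\alpha-\beta},\qquad g\ge c'\,c_0^{dPN}L^{-\beta}.$$

Here $K_0$ depends only on $d$ and $r$, and $c'>0$ is independent of $N$.

*The map.* The gradient $\nabla\psi$ is a smooth diffeomorphism of $\mathbb R^d$ that equals the identity outside $Q_0$. Its inverse $T=\nabla\psi^*$ pushes $\mathbf 1_\Omega$ to $g\mathbf 1_\Omega$, and it is optimal by [1]. Since $x_1\equiv0$, (13) gives $\|DT\|_\infty\ge1/\mu_1\ge L^{\operatorname{lg}(d+\beta)}$.

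*Choice of parameters.* Fix $\kappa'>0$ and choose $R$ with $c_0^{dP}\ge R^{-\beta\kappa'}$. Let $N$ be the largest integer such that $L^{-\beta(1+2\kappa')}\ge\varepsilon$. For small $\varepsilon$,

$$g\ge c'L^{-\beta(1+\kappa')}\ge\varepsilon,\qquad L^{\alpha-\beta}\le\varepsilon^{-\sigma},\qquad L\ge R^{-1}\varepsilon^{-1/(\beta(1+2\kappa'))}.$$

Finally, $\operatorname{lg}(d+\beta)/\beta=2^{-m}+(1+\sigma)\operatorname{lg}(d)/\alpha$. Taking $\kappa'$ small proves the theorem. ∎

### 3.3. Proof of Theorem 8

*Step 1: reduction to a periodic equation.* Extend $g$ by even reflections to a $2\mathbb Z^d$-periodic function. This preserves its lower bound and its Hölder seminorm. By [7], the equation $\det D^2\psi=g$ has a convex solution $\psi\in C^2(\mathbb R^d)$ with $\psi-|y|^2/2$ periodic, unique up to a constant.

By uniqueness, $\psi-|y|^2/2$ has the reflection symmetries of $g$. So $\partial_i\psi=y_i$ whenever $y_i\in\mathbb Z$, and by convexity $\nabla\psi$ maps the unit cube onto itself. Thus $T=(\nabla\psi)^{-1}$ on the cube.

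The oscillation of $\psi-|y|^2/2$ is at most $C$, because this function is periodic with Hessian at least $-I$. It follows that $B_c\subset S_1(y)\subset B_C$, and hence

$$ch\le b_i(y,h)\le C\qquad\text{for all }y\text{ and }0<h\le1. \tag{16}$$

Set $L=(K/\varepsilon)^{1/\alpha}$ and write $\varepsilon=L^{-\beta}$, $K=L^{\alpha-\beta}$, where $0\le\beta\le\alpha$. We may assume that $\kappa\le1/2$. After multiplying $K$ by a constant, we may also assume that $L$ exceeds any prescribed number depending on $d,\alpha,\kappa$. Define

$$z_i(y,t):=\log_L\frac{h}{b_i(y,h)^2},\qquad h=L^{-t}.$$

Then $\sum_iz_i=\log_LG$ and $\log_Lb_i=-(z_i+t)/2$.

*Step 2: an estimate at a finite scale.* Fix any point $y_1$ and put $t_1=\operatorname{lg}(d)+4$. We claim that

$$z_1(y_1,t_1)\ge-\operatorname{lg}(d+\beta)-\kappa,\qquad z_d(y_1,t_1)\le1+\kappa. \tag{17}$$

Let $\delta>0$ be small. Choose $R\ge2$ with $R^\delta\ge C_\delta$, take $\eta$ from Proposition 6, and put $\Delta=\log_LR$. If $t\ge\Delta$ and (9) holds at $(y,L^{-t})$ with index $k$, then (10) gives a point $y'$ with

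$$z_i(y',t-\Delta)\ge z_i(y,t)-(1+2\delta)\Delta,\qquad\sum_{i\ge k}z_i(y',t-\Delta)\ge\sum_{i\ge k}z_i(y,t)-4\delta\Delta. \tag{18}$$

Call the passage from $(y,t)$ to $(y',t-\Delta)$ a *$k$-move*. Successively for $k=2,\dots,d$, start from $(y_{k-1},t_{k-1})$ and make $k$-moves until (9) fails or $t<\Delta$. Denote the final pair by $(y_k,t_k)$, and put $z^k=z(y_k,t_k)$ for $1\le k\le d$.

We check (6)–(8) up to errors of size $4\delta t_1+o(1)$. Here $o(1)\to0$ as $L\to\infty$ for fixed $\delta$, uniformly in $g$ and $y_1$.

- Inequalities (6) follow from (16) and Lemma 1(iii).
- Inequalities (7) follow by summing (18).
- If (9) fails at $(y_k,t_k)$, taking logarithms gives (8). If $t_k<\Delta$, then $t_k$ and $z^k$ are $o(1)$, and (8) follows from $\beta\le\alpha$.

All variables, including $\beta$, range over a fixed bounded set. By compactness, the conclusion of Lemma 3 holds with error at most $\kappa$ once its hypotheses hold with small enough errors. Choosing $\delta$ small and then $L$ large proves the first inequality in (17).

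For the second, start again from $(y_1,t_1)$ and make only $d$-moves. Up to the same errors, $z_d$ does not decrease along these moves. At the final pair, (6) and (8) give $z_d\le(z_d+t)/2\le1$, up to a constant multiple of these errors. This proves (17).

*Step 3: passage to the Hessian.* Let $h=L^{-t_1}$. Since $\operatorname{lg}(d+\beta)\le\operatorname{lg}(d)+1$, (17) gives $b_1(y_1,h)\le L^{-5/4}$. Let $JB_1$ be the John ellipsoid of $S_h(y_1)$, and write $Z_h(y_1)=\{U<h\}$. Set

$$u(\zeta)=\frac{U(y_1+J\zeta)-h}{\rho},\qquad\rho^d=(\det J)^2g(y_1).$$

By Lemma 1, $u$ vanishes on the boundary of a convex domain lying between $B_{1/d}$ and $B_{2d^{3/2}}$. The function $\det D^2u=g(y_1+J\zeta)/g(y_1)$ equals $1$ at the origin, and its Hölder seminorm is at most

$$Kb_1(y_1,h)^\alpha/\varepsilon\le L^{-\alpha/4}.$$

For large $L$, it therefore lies in $[1/2,2]$ on this domain and has bounded $C^{\alpha/2}$ norm there.

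Comparison with paraboloids gives $c\le|u(0)|=h/\rho\le C$. Caffarelli's interior estimate [2] applies to a convex solution with zero boundary values, on such a domain and with such a right-hand side, and gives $D^2u(0)\le CI$. Since the determinant at the origin is $1$, also $D^2u(0)\ge cI$. Thus

$$chI\le J^{\mathsf T}D^2\psi(y_1)J\le ChI.$$

By (17), the eigenvalues of $D^2\psi(y_1)$ lie between $cL^{-\operatorname{lg}(d+\beta)-\kappa}$ and $CL^{1+\kappa}$. Now $L^{\operatorname{lg}(d+\beta)}=\varepsilon^{-2^{-m}}(K/\varepsilon)^{\operatorname{lg}(d)/\alpha}$, and $y_1$ and $\kappa$ were arbitrary. The theorem follows. ∎

### 3.4. Proof of Corollary 9

Take $\psi$ from Section 3.2 with $\alpha=1$, $\sigma=0$, floor $2\varepsilon$ and loss $\kappa/2$. Put $\varrho=\det D^2\psi$, $T=\nabla\psi^*$ and

$$u(x)=|x|^2-2\psi^*(x),\qquad v(y)=|y|^2-2\psi(y).$$

These functions vanish outside $Q_0$ and have gradients bounded by $Cr$. We fix $r$ so small that $|u|,|v|\le\tau$, and define

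$$f=\frac{2\tau}{2\tau-u},\qquad g=\frac{2\tau\varrho}{2\tau-v}.$$

Then $f\ge2/3$ and $g\ge\varepsilon$, and both have Lipschitz norms bounded in terms of $\Omega$ and $\tau$.

We have $|x-y|^2\ge u(x)+v(y)$, with equality exactly when $y=T(x)$. So the functional in (2) is at least

$$\int_\Omega\Big[u\gamma_x+\tau\Big(\frac{\gamma_x}f-1\Big)^2f\Big]dx+\int_\Omega\Big[v\gamma_y+\tau\Big(\frac{\gamma_y}g-1\Big)^2g\Big]dy.$$

The integrands have the unique pointwise minimizers $\gamma_x=f(1-u/(2\tau))=1$ and $\gamma_y=g(1-v/(2\tau))=\varrho$. The plan $(\mathrm{Id},T)_\#(\mathbf 1_\Omega\,dx)$ is the only one that has these marginals and is carried by the graph of $T$. It is therefore the unique minimizer. The bound on $DT$ follows from Theorem 7, since $2^{-m}+\operatorname{lg}(d)=\operatorname{lg}(d+1)$. ∎

## Appendix A. Proofs of the lemmas

### A.1. Proof of Lemma 1

Take $y=0$ and write $Z=Z_h(0)$, $S_h=S_h(0)$. A bounded convex set with barycenter $0$ satisfies $-Z/d\subset Z$.

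(i) For $\zeta\in Z$, convexity gives $0=(d+1)U(0)\le U(\zeta)+dU(-\zeta/d)$, so $U(\zeta)\ge-dh$. Outside $Z$ we have $U\ge h$. If $\zeta\in Z$, then $\pm\zeta/d\in Z$, so $\zeta/d\in S_{2h}\subset2S_h$. If $\zeta\in S_h$, one of $U(\pm\zeta)$ is at most $h/2$, so $\zeta/d\in Z$.

(ii) Let $\zeta\in S_{h'}(y')$. We have

$$\pm\frac{\zeta}{d+1}=\frac1{d+1}(y'\pm\zeta)+\frac d{d+1}\Big(-\frac{y'}d\Big).$$

The values of $U$ at these two points therefore sum to at most $(h'+2h+2dh)/(d+1)\le3h'$. Hence $\zeta/(d+1)\in3S_{h'}$.

(iii) Let $JB_1$ be the John ellipsoid of $S_h$, and let $V$ be $\psi$ minus its tangent plane at $0$. Then $0\le V\le h$ on $S_h$. So $V(J\zeta)-2h|\zeta|^2$ has an interior maximum in $B_1$. At that point, $(\det J)^2\varepsilon\le(4h)^d$. ∎

### A.2. Proof of Lemma 2

Write $\langle s\rangle=\min\{1,\max\{0,s\}\}$ and $N_j=2^{-j}(d+\beta)$. Note that $\sum_{i=1}^k\langle i-s\rangle=k-s$ for $0\le s\le k$.

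On $[0,1]$, all indices are free and we set $x_i=t\langle i-N_1\rangle$. This satisfies (5). Afterwards we use *modes* $k\in\{2,\dots,d\}$. In mode $k$, the indices $i\le k$ are free with $\dot x_i=\langle i-k/2\rangle$, and the others are frozen. In every mode $\dot x_1=0$, $\dot x_k=1$ and $\sum_i\dot x_i=d/2$, so (5) is preserved.

Suppose that at an integer time $j\ge1$ we have $N_j\ge1$ and $\min\{x_i,1\}=\langle i-N_j\rangle$ for all $i$. This holds for $j=1$. Write $N_j=p+\theta$, with $p$ an integer and $0\le\theta<1$. Run mode $p+1$ for time $\theta$, after which $x_i\ge1$ for all $i>p$.

If $p=1$, stop. The time is then $j+\theta=\operatorname{lg}(d+\beta)$. Otherwise run mode $p$ for time $1-\theta$. Since $\langle\cdot\rangle$ is affine between consecutive multiples of $1/2$, for $i\le p$ we get

$$x_i(j+1)=\theta\Big\langle i-\frac{p+1}2\Big\rangle+(1-\theta)\Big\langle i-\frac p2\Big\rangle=\langle i-N_{j+1}\rangle.$$

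For $i>p$ we have $\langle i-N_{j+1}\rangle=1$, so the induction continues. The modes never increase, because $\lfloor p/2\rfloor+1\le p$ for $p\ge2$. ∎

### A.3. Proof of Lemma 3

Put $\Gamma=\beta+\sum_{i\ge2}z_i^1$. By (6), $-z_1^1\le\Gamma$. For $2\le j\le d$, define

$$Y_j=z_j^j,\qquad s_j=\frac{t_j-Y_j}2,\qquad D_j=1-\frac{t_j+Y_j}2.$$

By (6) and (8), $0\le s_j\le t_j$ and $D_j\ge0$. Let

$$w_j(t)=\min\{Y_j+t,(t_j-t)_+\},\qquad W(t)=t+\sum_{j=2}^dw_j(t).$$

Note that $w_j(0)=Y_j$ and that $w_j(t)=0$ for $t\ge t_j$.

Iterating the second inequality in (7) gives

$$\Gamma\le\beta+\sum_{j=2}^kY_j+\sum_{i>k}z_i^k=\Big(\beta+\sum_iz_i^k\Big)-z_1^k+\sum_{j=2}^k(Y_j-z_j^k).$$

For $2\le j\le k$, (6) and the first inequality in (7) give $Y_j-z_j^k\le w_j(t_k)$. Using (8) and $\alpha\le1$, we find

$$\Gamma\le W(t_k)+D_k\quad(2\le k\le d),\qquad\Gamma\le W(0)+\beta. \tag{19}$$

The last inequality comes from the case $k=d$ of the preceding display.

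Next let $\omega(s)=\min\{1+s,(1-s)_+\}$. Since $Y_j+D_j=1-s_j$ and $t_j+D_j=1+s_j$,

$$V(t):=t+\sum_{j=2}^d\omega(t-s_j)=W(t)+\sum_{j=2}^d\big(D_j-(t-t_j)_+\big)_+. \tag{20}$$

In particular, $\Gamma\le V(0)+\beta$.

We claim that $\Gamma\le V(t)$ for all $t\ge1$. The points $t_d\le\dots\le t_2$ divide $[0,\infty)$ into intervals on each of which $W$ is concave and piecewise affine, with integer slopes. On the unbounded interval the slope is $1$. Consider the interval that contains $t$, taken closed on the left and open on the right.

- Suppose the right slope of $W$ at $t$ is nonpositive. Then $W(t)\ge W(t_k)$, where $t_k$ is the right endpoint. By (19) and (20), $V(t)\ge W(t_k)+D_k\ge\Gamma$.
- Otherwise, $W$ has slope at least $1$ between the left endpoint and $t$. If that endpoint is $t_k$, then $V(t)\ge W(t_k)+(t-t_k)+(D_k-(t-t_k))_+\ge\Gamma$. If it is $0$, then $V(t)\ge W(0)+t\ge\Gamma$, because $t\ge1\ge\beta$.

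This proves the claim.

Take the weights $p_0=2^{-m}$ and $p_n=2^{n-m-1}$ for $1\le n\le m$. For integers $0\le s\le m$,

$$\sum_{n\le s}p_n=2^{s-m},\qquad\sum_{n\le s}np_n=(s-1)2^{s-m}+2^{-m}.$$

Therefore $\sum_{n=0}^mp_n\omega(n-s)=2^{-m}$ at these integers. As a function of $s$, this sum is affine between consecutive integers and decreasing for $s\ge m$. It is thus at most $2^{-m}$ for all $s\ge0$. Averaging our bounds on $\Gamma$ gives

$$\Gamma\le p_0\beta+\sum_{n=0}^mp_nV(n)\le2^{-m}\beta+(m-1+2^{-m})+(d-1)2^{-m}=\operatorname{lg}(d+\beta).\qquad∎$$

### A.4. Proof of Lemma 4

Since $q_i\rho_i\le1$, there are smooth even functions $p_i$ on $\mathbb R$ with $p_i(0)=0$, $p_i''>0$, $|p_i'|\le2c_0$, and $p_i''=q_i$ on $[-c_0\rho_i,c_0\rho_i]$. Put

$$P(y)=\frac18+\sum_ip_i(y_i),\qquad Q(y)=\frac{|y|^2}2.$$

Then $1/8\le P\le(1+|y|)/8$. Hence $P-Q>1/16$ on $[-c_0,c_0]^d$, and $Q-P\ge1/16$ for $|y|\ge3/4$.

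Let $\chi$ be smooth and convex, with $\chi(s)=|s|$ for $|s|\ge1/16$. The function $\Phi=\frac12(P+Q+\chi(P-Q))$ satisfies

$$D^2\Phi\ge\frac{1+\chi'}2D^2P+\frac{1-\chi'}2D^2Q>0.$$

It equals $P$ on the first of the two sets above and $Q$ on the second. Take $w=\Phi-Q$. ∎

### A.5. Proof of Lemma 5

Give $E$ the Euclidean structure defined by $A(y)$. Gradients, eigenvalues and determinants on subspaces of $E$ refer to this structure. Write $H=D^2v|_E$. Alternative (i) then amounts to $\det(I+\Lambda^{-2}H(y))\le C$.

Let $Z=Z_1(y)=\{U<1\}$ with $U=\psi-l$, and put $u=v-l-1/2$. Then $u(y)\le-3/8$, $u\ge-d-1$, and $u\ge3/8$ on $\partial Z$. Thus $\mathcal K=Z\cap\{u\le0\}$ is compact. For $x\in\mathcal K$ and a subspace $F\subset E$, define

$$\Psi(x,F)=\det\big(\Lambda^{-2}|u(x)|\,H(x)|_F\big)\exp\Big(\tfrac12\min\{1,\Lambda^{-2}|\nabla_Fu(x)|^2\}\Big),$$

with $\Psi(x,\{0\})=1$. Let $(y',F)$ maximize $\Psi$ over all points and all subspaces.

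At $y$, test $\Psi$ on the span of the eigenvectors of $H(y)$ with eigenvalue at least $\Lambda^2$. At $y'$, use interlacing. This gives

$$c\det(I+\Lambda^{-2}H(y))\le\Psi(y',F)\le C\det(I+\Lambda^{-2}H(y')). \tag{21}$$

If $F=\{0\}$, then (i) follows. So assume $\nu:=\dim F\ge1$. Since $\Psi(y',F)\ge1$, we have $u(y')<0$, and $y'$ is an interior point of $\mathcal K$.

*Case 1: $|\nabla_Fu(y')|\ge\Lambda$.* Lemma 1(ii) gives $S_1(y')\subset3(d+1)S_1(y)$, so $A(y')\ge cA(y)$. Together with (21), this gives $\Theta(y')\ge c\,\Theta(y)$.

For $\zeta\in S_1(y')$, the points $y'\pm\zeta$ lie in $B$. The values of $U$ at these points sum to at most $3$, so each is at most $d+3$. Convexity of $u$ then gives $|\nabla u(y')\cdot\zeta|\le C$. Thus $S_1(y')\cap E$ lies both in a ball of radius $C$ and in a slab of width $C/\Lambda$. Hence $a(y')\le Ca(y)/\Lambda$, and (ii) holds.

*Case 2: $|\nabla_Fu(y')|<\Lambda$.* Take an orthonormal basis of $F$ that diagonalizes $H(y')|_F$. Complete it to a basis of $\mathbb R^d$ in which $D^2u(y')=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Below, the indices $a,b$ run from $1$ to $\nu$.

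Removing the $a$-th basis vector from $F$ cannot increase $\Psi$, and it changes the exponential factor by a factor of at most $2$. Therefore

$$\Lambda^{-2}|u(y')|\lambda_a\ge\tfrac12. \tag{22}$$

Put $\ell=\log\det(u_{ab})$. The function

$$\ell+\nu\log(-u)+\frac1{2\Lambda^2}\sum_au_a^2 \tag{23}$$

has a local maximum at $y'$. For $j>\nu$ we have $u_{aj}(y')=0$, so the first-order condition reads $\ell_j=-\nu u_j/u$.

Let $\mathcal D=\sum_i\lambda_i^{-1}\partial_{ii}$. Differentiating $\log\det D^2u$ in the directions of $F$ gives, at $y'$,

$$\mathcal Du_a=0,\qquad\mathcal Du_{aa}=\sum_{i,j}\frac{u_{aij}^2}{\lambda_i\lambda_j}.$$

Consequently,

$$\mathcal D\ell=\sum_{a,i,j}\frac{u_{aij}^2}{\lambda_a\lambda_i\lambda_j}-\sum_{a,b,i}\frac{u_{abi}^2}{\lambda_a\lambda_b\lambda_i}\ge\sum_{j>\nu}\frac1{\lambda_j}\sum_a\frac{u_{aaj}^2}{\lambda_a^2}\ge\frac1\nu\sum_{j>\nu}\frac{\ell_j^2}{\lambda_j}=\nu\sum_{j>\nu}\frac{u_j^2}{\lambda_ju^2}.$$

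The other two terms of (23) satisfy

$$\mathcal D\log(-u)=-\frac d{|u|}-\sum_i\frac{u_i^2}{\lambda_iu^2},\qquad\mathcal D\Big(\frac12\sum_au_a^2\Big)=\sum_a\lambda_a.$$

When we apply $\mathcal D$ to (23), the terms with index greater than $\nu$ cancel. Multiplying by $|u|$ and using (22), we obtain

$$\sum_a\Lambda^{-2}|u|\lambda_a\le\nu d+\nu\sum_a\frac{u_a^2}{|u|\lambda_a}\le d^2+2d.$$

Hence $\Psi(y',F)\le C$, and (21) gives (i). ∎
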